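\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Wmex}{\mathbf{W}_{mex}}
\newcommand{\Wstar}{\mathbf{W}^{\star}_{t_\gamma}}
\newcommand{\A}{\mathcal{A}_p^m}
\newcommand{\risk}{\mathcal{R}_{t_\gamma}}
\newcommand{\erisk}{\widehat{\mathcal{R}}_k}
\newcommand{\rad}{r_\infty^p(\tau)}
\newcommand{\PP}{\mathbb{P}}

\title{A Deterministic Proof of the Excess Risk Bound\\
for Feature Clustering in Extreme Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding the groups of features that become large together is a central task
in the analysis of multivariate extremes. The MEXICO algorithm of Jalalzai and
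Leluc encodes these groups in a mixture matrix, and its main guarantee is a
high-probability bound on the excess risk. We prove this bound in a few lines,
using only the fact that a weighted average of numbers in $[0,1]$ lies in
$[0,1]$. The conclusion is stronger than the original one: it holds for every
sample, the terms depending on the sample size disappear, and the remaining term
is halved. An example shows that the resulting constant is optimal. Since the
argument applies to every mixture matrix, we complement it with a separate
estimate that rewards a good fit to the data.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

When a random vector $X\in\mathbb{R}_+^p$ has a large norm, it is often because
of a few of its coordinates. Methods that exploit this structure include
clustering \citep{chautru,janssen}, sparse support estimation \citep{goix17} and
principal component analysis \citep{drees}. Learning from extremes uses only the
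$k$ largest observations, and its guarantees usually rest on concentration
inequalities adapted to rare events \citep{goix15,jcs18,lhaut}; see
\citet{survey} for a review.

\citet{jl21} cluster the features by optimizing over matrices whose columns are
probability vectors with entries at most $\rad$, a radius tuned by a parameter
$\tau$. Their main guarantee, Theorem~2 of that paper, bounds the excess risk of
this algorithm, MEXICO, by a term of order $1/\sqrt{k}$ plus $2\rad$. Their
argument, the only one we know of, splits the excess risk into six terms, bounds
an optimization error, introduces a surrogate empirical risk and applies
Bernstein's inequality twice.

This decomposition can be avoided altogether. The part of the loss that depends
on the matrix is $1/p$ times a weighted average of numbers in $[0,1]$, so two
risks differ by at most $1/p$. A probability vector has an entry of size at
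least $1/p$, so $1/p\le\rad$. These two facts prove the theorem.

The closest earlier idea is Step~1 of the original proof. There, two
\emph{empirical} risks are compared by H\"older's inequality, with the
$\ell_1$-norm on the data and the $\ell_\infty$-norm on the columns, and both
matrices must obey the constraint on the entries. We exchange the two norms,
which removes that requirement, and compare the \emph{true} risks, which removes
the sample.

\medskip\noindent\textbf{Contributions.}\\
\textit{(i)} We give an elementary proof of the bound of \citet{jl21}, for all
values of its parameters and in a stronger, deterministic form
(Theorem~\ref{th:main}).\\
\textit{(ii)} We show that the constant obtained is optimal, and that the excess
risk of MEXICO need not vanish as $k$ grows (Proposition~\ref{prop:sharp}).\\
\textit{(iii)} We bound the sampling error separately, at the rate $1/\sqrt{k}$
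and uniformly over mixture matrices (Proposition~\ref{prop:sampling}).\\
Items \textit{(ii)} and \textit{(iii)} are complements. The proof of
\textit{(i)} uses neither of them, and no result from the literature.

\medskip\noindent\textbf{Notations.}
The probability simplex is $\Delta_p=\{w\in\mathbb{R}_+^p:\sum_i w_i=1\}$, with
vertices $e_1,\dots,e_p$. For $1\le m<p$, the set $\A$ of \emph{mixture matrices}
consists of the $p\times m$ matrices $\W=(W_i^j)$ whose columns
$W^1,\dots,W^m$ lie in $\Delta_p$. We write $Qf$ for the integral of a function
$f$ against a measure $Q$.

\medskip\noindent\textbf{Outline.}
Section~\ref{sec:prelim} describes the setting and the bound to be proved.
Section~\ref{sec:theory} states the results and Section~\ref{sec:conclusion}
concludes. The proofs are in Appendix~\ref{sec:proofs}, starting with that of
the main theorem.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}

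The definitions in this section are those of \citet{jl21}.

\subsection{Probabilistic Framework}

Let $X_1,\dots,X_n$ be independent copies of $X\in\mathbb{R}_+^p$, ranked so that
$\|X_{(1)}\|_\infty\ge\dots\ge\|X_{(n)}\|_\infty$. Fix $\gamma\in(0,1)$ with
$k=\lfloor n\gamma\rfloor\ge1$, and let $t_\gamma$ satisfy
$\PP(\|X\|_\infty>t_\gamma)=\gamma$. The data are normalized by
$\Theta(x)=x/\|x\|_\infty$, with the convention $\Theta(0)=0$. Let $Q$ be the law
of $\Theta(X)$ given $\|X\|_\infty>t_\gamma$. It is a probability measure on
$[0,1]^p$. The original setting also asks that $X$ be regularly varying, which
we shall not need.

\medskip\noindent\textbf{Loss function.}
For $\theta\in[0,1]^p$ and $\W\in\A$, set
\begin{equation}\label{eq:loss}
g_{\W}(\theta)=\max_{1\le j\le m}\sum_{i=1}^p\theta^iW_i^j,
\qquad
\ell(\theta,\W)=\frac1p\big(\|\theta\|_1-g_{\W}(\theta)\big).
\end{equation}
The true and empirical risks on normalized data are
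\[
\risk(\W)=Q\,\ell(\cdot,\W),
\qquad
\erisk(\W)=\frac1k\sum_{i=1}^k\ell\big(\Theta(X_{(i)}),\W\big),
\]
and $\Wstar$ denotes a minimizer of $\risk$ over $\A$.

\subsection{MEXICO Algorithm \& Problem Statement}

For $\tau\le1$, the \emph{$\mathbb{M}$-set} is
\begin{equation}\label{eq:mset}
\mathcal{S}_p^\tau=\{w\in\Delta_p:\|w\|_\infty\le\rad\},
\qquad
\rad=1-(1-\tau)\frac{p-1}{p}=\frac1p+\tau\,\frac{p-1}{p}.
\end{equation}
MEXICO runs a projected gradient ascent on a penalized relaxation of the
empirical problem, projecting each column onto $\mathcal{S}_p^\tau$. All we use
about its output $\Wmex$ is that the columns lie in $\mathcal{S}_p^\tau$.

Let $\delta\in(0,1)$ and $L=\log(4/\delta)$. Theorem~2 of \citet{jl21} asserts
that, with probability at least $1-\delta$,
\begin{equation}\label{eq:JL}
\risk(\Wmex)-\risk(\Wstar)\le\varepsilon_k+2\rad,
\end{equation}
where
\[
\varepsilon_k=\frac{8\sqrt{2(1-\gamma)L}}{\sqrt k}
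+\frac1k\Big(\frac{16}{3}L+8\sqrt{2(1-\gamma)L}+2\Big).
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Theoretical Study}\label{sec:theory}

We first state the main result, then examine its sharpness and the role of the
sample.

\begin{theorem}[Deterministic bound]\label{th:main}
Any two matrices $\W,\W'\in\A$ satisfy $\risk(\W)-\risk(\W')\le1/p$. For every
sample and every output of MEXICO,
\[
\risk(\Wmex)-\risk(\Wstar)\;\le\;\frac1p\;\le\;\rad .
\]
In particular, \eqref{eq:JL} holds with probability one, for every
$\delta\in(0,1)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}[Range of $\tau$]
For $\tau<0$ the $\mathbb{M}$-set is empty and the algorithm is undefined, so
Theorem~\ref{th:main} covers every case of \eqref{eq:JL}. \citet{jl21} also give
two descriptions of the $\mathbb{M}$-set centered at the barycenter of
$\Delta_p$, which do not exactly agree with \eqref{eq:mset}. Both define subsets
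of $\Delta_p$ that are empty for $\tau<0$. As $\rad\ge1/p$ for $\tau\ge0$, the
theorem holds under either of them.
\end{remark}

\begin{remark}[Variants]
The theorem does not depend on how $\Wmex$ is computed. It covers any penalty,
initialization and stopping rule, as well as training on rank-transformed data.
It remains true if $\Wstar$ is constrained to have its columns in the
$\mathbb{M}$-set, or if the data are normalized by any $\ell_q$-norm, since the
angles then still lie in $[0,1]^p$.
\end{remark}

The next result shows that a term independent of $k$ is unavoidable.

\begin{proposition}[Sharpness]\label{prop:sharp}
There is a regularly varying vector $X\in\mathbb{R}_+^p$, with
$\PP(X^i>x)=1/x$ for all $i$ and all $x\ge p$, such that for every
$\gamma\in(0,1)$ and every $\W\in\A$ with columns in $\mathcal{S}_p^\tau$,
\[
\risk(\W)-\risk(\Wstar)\ge\frac1p\Big(\frac mp-\rad\Big).
\]
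\end{proposition}

For this vector, the excess risk of MEXICO stays bounded away from zero whenever
$\rad<m/p$. For $m=p-1$ and $\tau=0$, the lower bound equals
$(1-2/p)/p=(1-2/p)\,\rad$. Hence neither upper bound in Theorem~\ref{th:main} can
be multiplied by a universal constant smaller than $1$, even at the cost of
adding a term that vanishes as $k\to\infty$.

By Theorem~\ref{th:main}, inequality \eqref{eq:JL} also holds for a matrix chosen
without looking at the data. The original proof aims at a further statement,
namely that $\varepsilon_k$ accounts for the sampling error alone. It applies
Bernstein's inequality to a fixed matrix and then uses the result for the
supremum over all matrices, a step that needs an additional argument. The
following estimate is uniform in the matrix.

\begin{proposition}[Sampling error]\label{prop:sampling}
With probability at least $1-\delta$, simultaneously for all $\W\in\A$,
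\[
\risk(\W)-\risk(\Wstar)\le\erisk(\W)-\erisk(\Wstar)+\eta_k,
\]
where
\[
\eta_k=3\sqrt{\frac Lk}+\frac1k\Big(\sqrt{2(k+1)(1-\gamma)L}+\frac23L+1\Big).
\]
Moreover, $\eta_k\le\varepsilon_k$ whenever $\gamma\le9/10$.
\end{proposition}

Thus the excess risk of any mixture matrix $\W$ is at most its optimization error
$\erisk(\W)-\min_{\A}\erisk$ plus a term of order $1/\sqrt k$ that depends
neither on $p$ nor on $m$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}

The excess risk bound for MEXICO follows from the range of its loss function, and
holds deterministically with half the additive term. It therefore does not
distinguish MEXICO from any other choice of mixture matrix. A guarantee that does
so must go below $1/p$. By Proposition~\ref{prop:sampling}, once $k$ is large
compared with $p^2$, what remains to be understood is the optimization error of
the projected gradient scheme.

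%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proofs of the Theorem \& Propositions}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

For $\theta\in[0,1]^p$ and $\W\in\A$, each sum $\sum_i\theta^iW_i^j$ is a weighted
average of numbers in $[0,1]$, so $0\le g_{\W}(\theta)\le1$. The term
$\|\theta\|_1$ in \eqref{eq:loss} does not depend on the matrix, hence
\begin{equation}\label{eq:diff}
\risk(\W)-\risk(\W')=\frac1p\,Q\big(g_{\W'}-g_{\W}\big)\le\frac1p .
\end{equation}
A column of $\Wmex$ has $p$ entries that sum to $1$ and are each at most $\rad$.
Therefore $1/p\le\rad\le\varepsilon_k+2\rad$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

Let $X=pYe_J$, where $\PP(Y>y)=1/y$ for $y\ge1$ and $J$ is uniform on
$\{1,\dots,p\}$, independent of $Y$. The margins are as stated. The norm $pY$ has
a Pareto law and is independent of the angle $e_J$. So $X$ is regularly varying
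with index $1$, and $Q$ is uniform on $\{e_1,\dots,e_p\}$ for every $\gamma$.

If the columns of $\W$ lie in $\mathcal{S}_p^\tau$, then
$Qg_{\W}=p^{-1}\sum_i\max_jW_i^j\le\rad$. The matrix $\W'$ with columns
$e_1,\dots,e_m$ has $Qg_{\W'}=m/p$. The claim follows from the identity in
\eqref{eq:diff} and from $\risk(\Wstar)\le\risk(\W')$. \qed

\subsection{Proof of Proposition \ref{prop:sampling}}

The tools are standard. Comparing the $k$ largest observations with the
exceedances of $t_\gamma$ follows \citet{jl21}, and treating these exceedances as
an independent sample is a form of the conditioning trick of \citet{lhaut}.
Uniformity comes from chaining \citep{dudley}. We use two classical inequalities
\citep[Chapter~2]{blm}, valid for every $x>0$.
\begin{itemize}
\item \emph{Hoeffding.} The average of $k$ i.i.d.\ variables in $[-b,b]$ exceeds
its mean by more than $b\sqrt{2x/k}$ with probability at most $e^{-x}$.
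\item \emph{Bernstein.} A binomial variable with variance $v$ differs from its
mean by more than $\sqrt{2vx}+2x/3$ with probability at most $2e^{-x}$.
\end{itemize}
Let $\widehat Q$ be the empirical measure of
$\Theta(X_{(1)}),\dots,\Theta(X_{(k)})$, and let $h_{\W}=g_{\W}-g_{\Wstar}$, which
takes its values in $[-1,1]$. The quantity to be bounded by $\eta_k$ is
\[
\big[\risk(\W)-\risk(\Wstar)\big]-\big[\erisk(\W)-\erisk(\Wstar)\big]
=\frac1p(\widehat Q-Q)h_{\W}.
\]

\noindent\textbf{Step 1 - Reduction to an independent sample.}
Extend the sample to an infinite i.i.d.\ sequence, and call an index $i$ an
exceedance if $\|X_i\|_\infty>t_\gamma$. Let $I'$ be the set of the first $k$
exceedances. Their angles, taken in order of appearance, are i.i.d.\ with law
$Q$. Let $\widetilde Q$ be their empirical measure.

Let $I$ be the set of indices of $X_{(1)},\dots,X_{(k)}$, let $E$ be the set of
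exceedances in $\{1,\dots,n\}$, and put $N=|E|$. If $N\le k$, then $I$ and $I'$
both contain $E$. If $N>k$, they are both contained in $E$. In either case
$|I\setminus I'|=|I'\setminus I|\le|N-k|$, so that
$(\widehat Q-\widetilde Q)h_{\W}\le2|N-k|/k$.

Now $p\ge2$, the variable $N$ is binomial with parameters $(n,\gamma)$, and
$k\le n\gamma<k+1$. By Bernstein's inequality with $x=L$, with probability at
least $1-\delta/2$ and for all $\W\in\A$,
\begin{equation}\label{eq:step1}
\frac1p(\widehat Q-\widetilde Q)h_{\W}
\le\frac1k\Big(\sqrt{2(k+1)(1-\gamma)L}+\frac23L+1\Big).
\end{equation}

\noindent\textbf{Step 2 - Chaining.}
Equip the $p\times m$ matrices with the norm
$\|\mathbf M\|_*=\frac12\max_j\|M^j\|_1$. Then $\A$ lies in the ball of radius
$1/2$ about the origin. For $w,w'\in\Delta_p$ and $\theta\in[0,1]^p$,
\[
\Big|\sum_i\theta^i(w_i-w_i')\Big|
=\Big|\sum_i\big(\theta^i-\tfrac12\big)(w_i-w_i')\Big|
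\le\tfrac12\|w-w'\|_1,
\]
hence $|g_{\W}-g_{\W'}|\le\|\W-\W'\|_*$ on $[0,1]^p$ for all $\W,\W'\in\A$.

Let $T_0=\{\Wstar\}$. For $s\ge1$, let $T_s$ be a maximal subset of $\A$ whose
points are more than $4^{-s}$ apart. The balls of radius $4^{-s}/2$ about these
points are disjoint and lie in a ball of radius $(1+4^{-s})/2$. Comparing volumes
gives $|T_s|\le(1+4^s)^{mp}\le5^{smp}$. For each $s\ge0$, every point of $\A$ is
within $4^{-s}$ of $T_s$. So for $s\ge1$ we may assign to each $\U\in T_s$ a parent
$\pi_s(\U)\in T_{s-1}$ at distance at most $4^{1-s}$.

Put $a=mp\log5+L$ and apply Hoeffding's inequality with $x=sa$. Outside an event
of probability at most
$\sum_{s\ge1}5^{smp}e^{-sa}=\sum_{s\ge1}(\delta/4)^s\le\delta/2$, we have
\[
(\widetilde Q-Q)\big(g_{\U}-g_{\pi_s(\U)}\big)\le4^{1-s}\sqrt{2sa/k}
\qquad\text{for all }s\ge1\text{ and }\U\in T_s .
\]
Sum these inequalities along the chain of parents, and use
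$\sum_{s\ge1}4^{1-s}\sqrt s\le\sum_{s\ge1}s\,4^{1-s}=16/9$. This gives
$(\widetilde Q-Q)h_{\W}\le\frac{16}{9}\sqrt{2a/k}$ for all $\W$ in the dense set
$\bigcup_sT_s$, and by continuity for all $\W\in\A$. Since
$\log5\le\frac54\log4\le\frac54L$ and $mp+1\le p^2$, we have $a\le\frac54p^2L$.
Therefore
\begin{equation}\label{eq:step2}
\frac1p(\widetilde Q-Q)h_{\W}\le\frac{16}{9}\sqrt{\frac{5L}{2k}}
\le3\sqrt{\frac Lk}.
\end{equation}

\noindent\textbf{Step 3 - Conclusion.}
With probability at least $1-\delta$, both \eqref{eq:step1} and \eqref{eq:step2}
hold for all $\W\in\A$, and their right-hand sides add up to $\eta_k$. If
$\gamma\le9/10$, then $3\le7\sqrt{2(1-\gamma)}$. Together with
$\sqrt{k+1}\le\sqrt k+1$, this yields $\eta_k\le\varepsilon_k$. \qed

\end{document}
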